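\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\DISJ}{\operatorname{DISJ}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\zero}{\operatorname{zero}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\dif}{\operatorname{dif}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\sharpP}{\mathsf{\#P}}
\newcommand{\FP}{\mathsf{FP}}

\title{Optimal Limits for Query Compilation:\\ From SDDs to General d-DNNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove optimal lower bounds on knowledge compilation for query lineages.
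Beame and Liew showed that every union of conjunctive queries (UCQ) with an
inversion needs SDDs of size $2^{\Omega(N^{1/4})}$ on databases with $N$ tuples.
We raise this to $2^{\Omega(N)}$, extend it to all homomorphism-closed queries of
any arity, and prove counterparts for circuits that respect no vtree.
Our main result is that every homomorphism-closed query either is solved in linear
size by lifted inference or requires general d-DNNFs of size $2^{\Omega(N)}$.
The second case contains every unsafe UCQ and every query that is not equivalent
to a UCQ. We also show that the DNNF size of the negated lineage is always either
$O(N)$ or $2^{\Theta(N)}$. The lower bounds are unconditional. They rest on a
semantic notion of inversion and on a multi-partition lower bound for set
disjointness in which each partition need only separate an arbitrarily small
constant fraction of the input pairs.
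\end{abstract}

\section{Introduction}

The probability of a query over a probabilistic database is a weighted model
count of its \emph{lineage}, the Boolean function that says which subsets of the
database satisfy the query. There are two established ways to compute this count.
\emph{Lifted inference} works on the query itself, using independence and
inclusion--exclusion. Dalvi and Suciu~\cite{DS12} proved that every union of
conjunctive queries (UCQ) is either solved in polynomial time in this way or is
$\sharpP$-hard. \emph{Knowledge compilation} translates the lineage into a circuit
for which counting is easy. In increasing order of generality, the usual targets
are OBDDs, SDDs~\cite{Dar11}, structured d-DNNFs and d-DNNFs~\cite{DM02}.

Jha and Suciu~\cite{JS13} showed that a UCQ has linear-size OBDDs exactly when it
has no \emph{inversion}. Beame and Liew~\cite{BL15} used best-partition
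communication complexity to prove that SDDs have the same limit. For a fixed UCQ
with an inversion, they obtain SDD size $2^{\Omega(N^{1/4})}$ on databases with
$N$ tuples, and they obtain the same bound for the dual query. Bova and
Szeider~\cite{BS17} improved this to $2^{\Omega(\sqrt N)}$ for structured d-DNNFs.
Both arguments depend on the vtree, which supplies one partition of the variables
for the whole circuit. The first bound for lineages against general d-DNNFs is
recent. Mengel and Vinall-Smeeth~\cite{MV26} prove size $2^{\Omega(\sqrt N)}$ for
$h_0=\exists x\exists y\,R(x)S(x,y)T(y)$, and derive bounds for non-hierarchical
conjunctive queries without self-joins and for $(s,t)$-reliability.

We consider all Boolean queries that are closed under homomorphisms. Besides UCQs,
this class contains regular path queries and Datalog without negation or
inequalities. For each fixed query $Q$ in the class, over relations of any arity,
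we prove the following. Sizes are worst-case over databases with at most $N$
tuples.
\begin{enumerate}
\item[(1)] Either lifted inference computes the lineage of $Q$ by a formula of
size $O(N)$, or both such formulas and \emph{general d-DNNFs} require size
$2^{\Omega(N)}$.
\item[(2)] Either the negated lineage of $Q$ has OR-FBDDs of size $O(N)$, or it
requires \emph{general DNNFs} of size $2^{\Omega(N)}$. Flipping the signs of the
variables gives the same dichotomy for the dual of $Q$.
\item[(3)] Either the lineage of $Q$ has OBDDs of size $O(N)$, or it requires
structured d-DNNFs, and hence SDDs, of size $2^{\Omega(N)}$.
\end{enumerate}
We characterize the queries on each side. A query that is not equivalent to a UCQ
is on the exponential side of all three statements. Since every function of $N$
variables has an OBDD of size $O(2^N)$, the bounds are optimal up to the constant
in the exponent.

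Statement (3) is the sharp form of the theorem of Beame and Liew, and (1) and (2)
remove the vtree. On the easy side of (1) the probability of $Q$ can be computed in
polynomial time, so $Q$ is \emph{safe} in the terminology of~\cite{AC22}.
Thus every unsafe query needs d-DNNFs of size $2^{\Omega(N)}$. The criterion in
(1) is combinatorial, and the lower bound holds whether or not $\FP=\sharpP$.

The proofs use a definition of inversion that refers only to the truth values of
the query. Placing a copy of an inversion on each edge of an expander gives a
database of linear size whose lineage has many restrictions equal to set
disjointness. The main difficulty is that different rectangles of a d-DNNF use
different partitions. An inversion of length $k$ can be cut in any of $k$ places,
so we can only ensure that each partition separates an $\Omega(1/k)$ fraction of
the pairs of the disjointness instance. We show that every constant fraction is
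enough for an exponential bound. The bound holds for signed sums of rectangles,
which lets us carry it through inclusion--exclusion.

\paragraph{Related work:}
The closest work is~\cite{MV26}. It uses a union bound to find one restriction
that is good for all the partitions in a rectangle cover, as we do in
Lemma~\ref{embed}(b). It then applies a discrepancy bound for partitions that
separate at least $49\%$ of the pairs. Theorem~\ref{disj} removes this threshold
by a different argument. Beame, Li, Roy and Suciu~\cite{BLRS17} proved lower bounds
for lineages against decision-DNNFs. Van Bremen and Pote~\cite{BP26} give a
superpolynomial bound for a family of DNFs that holds even with internal negations.

The passage from circuits to rectangles is due to~\cite{PD10,BL15,BCMS16}, and
multi-partition communication to~\cite{DHJSS04}. Expanders were used for strongly
exponential DNNF bounds in~\cite{BCMS14}. The treewidth bounds of~\cite{ACMS20}
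already yield (2) and (3) for particular queries such as $h_0$. Our components and
common elements are semantic versions of the M\"obius expansions and separator
variables of~\cite{DS12}. Our links are related to the tight edges with which
Amarilli and Ceylan~\cite{AC22} prove $\sharpP$-hardness of unbounded
homomorphism-closed queries in arity two. Lemma~\ref{split} is in the spirit of
their dissociation argument and of the unfolding for inversion-free UCQs
in~\cite{ABS16}.

\paragraph{Roadmap:}
Section~\ref{background} fixes notation for circuits and queries.
Section~\ref{communication} proves the bound for disjointness.
Section~\ref{inversions} develops inversions and defines the three classes of easy
queries. The lower bounds in (1)--(3) are proved in Section~\ref{lower} and the
upper bounds in Section~\ref{upper}.

\section{Background and Definitions}
\label{background}

A \emph{DNNF} is a circuit of binary $\land$ and $\lor$ gates over literals and
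constants in which the two inputs of each $\land$ gate mention disjoint sets of
variables. It is a \emph{d-DNNF} if the two inputs of each $\lor$ gate are never
both true. A \emph{vtree} is a full binary tree whose leaves are the variables. A
DNNF is \emph{structured} if there is a vtree such that, for each $\land$ gate, the
variables of its two inputs lie below the two children of some vtree node. Size is
the number of gates.

An \emph{OR-FBDD} is a nondeterministic read-once branching program. An
\emph{OBDD} is a deterministic one that reads its variables in a fixed order. We use
the standard translations of OBDDs into SDDs, of SDDs into structured d-DNNFs, and
of OR-FBDDs into DNNFs. We model lifted inference as follows.

\begin{definition}
A \emph{lifted formula} is a tree whose leaves are literals or the constants $0,1$.
Every other gate is either the product of two children with no common variable, or
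a sum of any number of children, each taken with sign $+1$ or $-1$. Every gate must
compute a $\{0,1\}$-valued function.
\end{definition}

If the variables are independent and each literal is replaced by its probability,
a lifted formula evaluates to the probability that its function is $1$.

A \emph{rectangle} with partition $(\bA,\bB)$ of the variables is a product
$a(\bA)\,b(\bB)$ of two Boolean functions. For a set $\bZ$ of variables, the
partition and the rectangle are \emph{$\bZ$-balanced} if $\bA$ and $\bB$ each contain
at least a third of $\bZ$. Parts (a) and (b) of the next lemma are
standard~\cite{PD10,BCMS16,MV26}. Details for all parts are in the appendix.

\begin{lemma}
\label{rect}
Let $f$ be a function of $N$ variables and let $\bZ$ be a set of at least three of
them.
\begin{enumerate}
\item[(a)] If $f$ has a DNNF of size $s$, then $f$ is the OR of $\poly(s,N)$
$\bZ$-balanced rectangles. If the DNNF is a d-DNNF, then $f$ is also their sum.
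\item[(b)] If the DNNF in (a) is structured, the rectangles can be chosen with a
common partition.
\item[(c)] If $f$ has a lifted formula of size $s$, then $f$ is a sum of at most $s$
$\bZ$-balanced rectangles with signs $\pm1$.
\end{enumerate}
\end{lemma}

Fix finitely many relation symbols, of arity at most $r$, and a countably infinite
set of \emph{elements}. A \emph{tuple} is a relation symbol applied to elements, and
a \emph{database} is a finite set of tuples. A \emph{query} $Q$ maps databases to
$\{0,1\}$, and we write $\overline Q=1-Q$. The \emph{lineage} $\Phi^D_Q$ has one
variable for each tuple of $D$ and takes the value $Q(X)$ on the indicator vector
of $X\subseteq D$.

Let $C$ be a finite set of elements, which we regard as constants. Elements outside
$C$ are \emph{$C$-free}, and a tuple with no $C$-free element is \emph{$C$-ground}.
We write $D\to_C D'$ if some map on elements that fixes $C$ pointwise sends every
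tuple of $D$ into $D'$. A \emph{$C$-copy} of $D$ is its image under a permutation of
the elements that fixes $C$ pointwise. We omit $C$ when it is clear.

\begin{definition}
$Q$ is a \emph{$C$-query} if $D\to_C D'$ implies $Q(D)\le Q(D')$. It is
\emph{homomorphism-closed} if it is a $C$-query for some finite $C$. It is
\emph{$w$-bounded} if every $D$ with $Q(D)=1$ has a subset $D'$ with $|D'|\le w$ and
$Q(D')=1$, and \emph{bounded} if this holds for some $w$.
\end{definition}

A $C$-query is also a $C'$-query for every finite $C'\supseteq C$. The bounded
homomorphism-closed queries are exactly the UCQs, with constants allowed. A
$w$-bounded $C$-query is determined by its values on databases of at most $w$
tuples, taken up to $C$-copies. Hence the number of $w$-bounded $C$-queries is
finite and depends only on $w$ and $|C|$.

The \emph{sum} $D_1\oplus_C\dots\oplus_C D_\ell$ is a union of $C$-copies of the
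$D_i$, no two of which share a $C$-free element. The value of a $C$-query on the sum
does not depend on the choice of copies. The sum maps to a database $E$ under
$\to_C$ if and only if every $D_i$ does. In particular, repeating a summand does not
change the value of a $C$-query. We will often enlarge the set of constants using
the following observation.
\begin{equation}
\label{enlarge}
\text{If $C\subseteq C'$ and $B$ has no element of $C'\setminus C$, then
$B\oplus_{C'}D$ is also a sum $B\oplus_C D$.}
\end{equation}
Every database $B$ has a $C$-copy to which this applies.

Finally, we use the Chernoff bound in the following form: a sum of independent
indicator variables with mean $\mu$ is below $\mu/2$ with probability at most
$e^{-\mu/8}$.

\section{Disjointness and Multi-Partition Communication Complexity}
\label{communication}

Let $\DISJ_m=\prod_{i=1}^m(1-x_iy_i)$. A partition of its $2m$ variables
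\emph{separates} pair $i$ if $x_i$ and $y_i$ are on different sides.

\begin{theorem}
\label{disj}
For every $\beta\in(0,1]$ there is a $\gamma>0$ such that the following holds for
all large $m$. Let $F_1,\dots,F_s$ be rectangles, each with its own partition, and
suppose that each partition separates at least $\beta m$ pairs.
\begin{enumerate}
\item[(a)] If $\DISJ_m=\bigvee_jF_j$, then $s\ge2^{\beta m}$.
\item[(b)] If $\DISJ_m=\sum_jc_jF_j$ with real $c_j$, then
$\max\bigl(s,\sum_j|c_j|\bigr)\ge2^{\gamma m}$.
\end{enumerate}
\end{theorem}

For part (b) we use a random linear functional. For a real function $h$ of one
Boolean variable, let
\[
\zero(h)=h(0),\qquad \avg(h)=\frac{h(0)+h(1)}2,\qquad \dif(h)=\frac{h(0)-h(1)}2 .
\]
Fix $\delta\in(0,1/2)$. Independently for each $i$, assign to $(x_i,y_i)$ the
operations $(\dif,\dif)$ with probability $\delta$, and each of $(\avg,\zero)$ and
$(\zero,\avg)$ with probability $(1-\delta)/2$. Let $O$ be the set of pairs that
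receive $(\dif,\dif)$. Let $L(f)$ be the number obtained from a function $f$ by
applying to each of its variables the operation assigned to it. On $1-x_iy_i$ the
first choice gives $-1/4$ and the other two give $1$, so
\begin{equation}
\label{Ldisj}
|L(\DISJ_m)|=4^{-|O|}.
\end{equation}
On a rectangle, each separated pair in $O$ costs a factor $2\delta$ on average.

\begin{lemma}
\label{moment}
If $F$ is a rectangle and $S$ is the set of pairs that its partition separates, then
\[
\Ex\bigl[(2\delta)^{-|O\cap S|}\,|L(F)|\bigr]\le1 .
\]
\end{lemma}

\begin{proof}
Write $F=a(\bA)\,b(\bB)$. Since $L$ acts on each variable separately,
$L(F)=L(a)L(b)$. By the Cauchy--Schwarz inequality and symmetry, it is enough to
prove that $\Ex[(2\delta)^{-|O\cap S|}L(a)^2]\le1$.

Each pair in $S$ has exactly one variable in $\bA$. Condition on the choices for all
pairs outside $S$, and on the set $S'\subseteq S$ of pairs whose variable in $\bA$
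does not receive $\zero$. Apply to $a$ all the operations that are now determined.
None of the three operations increases the largest absolute value of a function, so
the result is a function $a':\{0,1\}^{S'}\to[-1,1]$.

Under the conditioning, the variables of $a'$ independently receive $\dif$ with
probability $2\delta/(1+\delta)\le2\delta$, and $\avg$ otherwise. For
$J\subseteq S'$, the event $O\cap S=J$ therefore has probability at most
$(2\delta)^{|J|}$. On this event $L(a)$ is the Fourier coefficient
$\widehat{a'}(J)$. So the conditional expectation is at most
$\sum_J\widehat{a'}(J)^2$, which is at most $1$ by Parseval's identity.
\end{proof}

Fixing a random member of each pair to $0$ is a device from the
information-theoretic lower bound for disjointness~\cite{BJKS04}.

\begin{proof}[Proof of Theorem~\ref{disj}]
(a): Consider the $2^m$ inputs with $x_i\ne y_i$ for all $i$. They all satisfy
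$\DISJ_m$. Suppose that two of them lie in $F_j$ and differ on a pair $i$ that
$F_j$ separates. Exchanging their $\bA$-parts gives two more inputs in $F_j$, and one
of these has $x_i=y_i=1$, which is impossible. Hence $F_j$ contains at most
$2^{m-\beta m}$ of the $2^m$ inputs.

(b): Choose $\delta$ so that $(2\delta)^{\beta/2}=2^{-9}$. Let $W=\sum_j|c_j|$ and
let $S_j$ be the set of pairs separated by $F_j$. We show that if
$s<e^{\beta\delta m/8}/4$ then $W\ge2^{\delta m-1}$, which proves the claim.
Consider the three events
\[
\sum_j|c_j|\,(2\delta)^{-|O\cap S_j|}\,|L(F_j)|\le2W,\qquad
|O|\le4\delta m,\qquad
\min_j|O\cap S_j|\ge\beta\delta m/2 .
\]
By Lemma~\ref{moment} and Markov's inequality, the first fails with probability at
most $1/2$. By Markov's inequality, the second fails with probability at most
$1/4$. By the Chernoff bound, the third fails with probability at most
$s\,e^{-\beta\delta m/8}<1/4$. Fix an outcome in which all three hold. Then
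by~\eqref{Ldisj},
\[
2^{-8\delta m}\le|L(\DISJ_m)|\le\sum_j|c_j|\,|L(F_j)|
\le2W(2\delta)^{\beta\delta m/2}=2W\cdot2^{-9\delta m}. \qedhere
\]
\end{proof}

\section{Inversions in Homomorphism-Closed Queries}
\label{inversions}

\subsection{Links and Inversions}

\begin{definition}
Let $Q$ be a $C$-query. Two tuples $t,t'$ that are not $C$-ground are
\emph{$C$-linked} if there is a database $I$, the \emph{context}, such that
\[
Q(I\cup\{t,t'\})=1\qquad\text{and}\qquad
Q\bigl((I\cup\{t\})\oplus_C(I\cup\{t'\})\bigr)=0 .
\]
We call $I\cup\{t\}$ and $I\cup\{t'\}$ the \emph{halves} of the link. The
\emph{$C$-classes} of $Q$ are the connected components of the graph of links on all
non-ground tuples.

A \emph{$C$-inversion of length $k$} is a sequence $t_0,\dots,t_k$ of non-ground
tuples in which consecutive tuples are $C$-linked and $t_0,t_k$ have no common
$C$-free element. It is \emph{coherent} if the $k$ contexts can be chosen so that $Q$
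is false on the sum of all $2k$ halves.
\end{definition}

In a link we necessarily have $t\ne t'$ and $t,t'\notin I$. Permutations that fix
$C$ pointwise preserve links, so they map classes to classes. An inversion of length
$1$ is always coherent.

For example, consider the queries from~\cite{DS12,JS13} given by
\[
h_{k0}=R(x)S^1(x,y),\qquad
h_{k\ell}=S^\ell(x,y)S^{\ell+1}(x,y)\quad(0<\ell<k),\qquad
h_{kk}=S^k(x,y)T(y),
\]
with $x,y$ existentially quantified in each. Their union $h_k$ has the coherent
$\emptyset$-inversion $R(a)$, $S^1(a,b),\dots,S^k(a,b)$, $T(b)$, with empty
contexts.

The next lemma shows that tuples that are not linked can be pulled apart.

\begin{lemma}
\label{split}
Let $Q$ be a $C$-query, let $B,D$ be databases, and let $D_0$ be the set of ground
tuples of $D$. If $Q(B\oplus D)=1$, then there are sets
$E_1,\dots,E_\ell\subseteq D\setminus D_0$, each consisting of pairwise linked
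tuples, with $Q(B\oplus D_0\oplus E_1\oplus\dots\oplus E_\ell)=1$. Consequently, for
all $B$ and $D$,
\begin{equation}
\label{classes}
Q(B\oplus D)=Q\Bigl(B\oplus D_0\oplus\bigoplus_K(D\cap K)\Bigr),
\end{equation}
where $K$ ranges over the classes that meet $D$.
\end{lemma}

\begin{proof}
Consider the lists $E_1,\dots,E_\ell$ of subsets of $D\setminus D_0$ for which $Q$
is true on $J=B\oplus D_0\oplus\bigoplus_iE_i$. The list with the single member
$D\setminus D_0$ is one of them. Choose a list that minimizes $\sum_i3^{|E_i|}$.

Suppose that some $E_i$ contains distinct tuples $t,t'$ that are not linked. We may
take the copy of $E_i$ in $J$ to be $E_i$ itself. Since $J\setminus\{t,t'\}$ is not
the context of a link, $Q$ is true on $(J\setminus\{t'\})\oplus(J\setminus\{t\})$.
This database maps to the sum obtained from $J$ by replacing $E_i$ with the two
summands $E_i\setminus\{t'\}$ and $E_i\setminus\{t\}$. As
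$2\cdot3^{|E_i|-1}<3^{|E_i|}$, this contradicts the choice of the list.

Each nonempty $E_i$ lies within one class, which gives $\le$ in~\eqref{classes}.
The database on the right of~\eqref{classes} maps to the one on the left, which
gives $\ge$.
\end{proof}

The following is a form of Neumann's separation lemma for permutation
groups~\cite{Neu76}.

\begin{lemma}
\label{common}
If a $C$-query has no $C$-inversion, then for each of its $C$-classes $K$ there is
a free element $a_K$ that occurs in every tuple of $K$.
\end{lemma}

\begin{proof}
Fix $t\in K$, and choose $t'\in K$ that shares as few free elements with $t$ as
possible. Since there is no inversion, they share some free element $a$. Suppose
that $a$ does not occur in some $t''\in K$. Take a permutation $\pi$ that fixes $C$
and the elements of $t'$, and moves all other elements of $t''$ to elements that are
not in $t$. Since $\pi(t')=t'$, we have $\pi(t'')\in K$. Every free element shared by
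$\pi(t'')$ and $t$ occurs in $t'$ and differs from $a$. This contradicts the choice
of $t'$, so we can take $a_K=a$.
\end{proof}

\begin{lemma}
\label{unbounded}
If a $C_0$-query $Q$ is not bounded, then it has a $C$-inversion of length $1$ for
some finite $C\supseteq C_0$.
\end{lemma}

\begin{proof}
Assume that, for every finite $C\supseteq C_0$, any two $C$-linked tuples share a
$C$-free element. We show by induction on $j$ that for each $c$ there is a number
$w(c,j)$ with the following property.
\begin{quote}
Let $C\supseteq C_0$ with $|C|\le c$, and let each tuple of $D$ have at most $j$
$C$-free elements. If $Q(B\oplus_CD)=1$, then $Q(B\oplus_CD')=1$ for some
$D'\subseteq D$ with $|D'|\le w(c,j)$.
\end{quote}
The case $C=C_0$, $j=r$, $B=\emptyset$ then says that $Q$ is bounded.

The number of ground tuples is bounded in terms of $c$, which settles $j=0$. For
$j>0$, take $E_1,\dots,E_\ell$ from Lemma~\ref{split}, omitting empty sets. We shrink
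the $E_i$ one at a time while keeping $Q$ true on the sum.

To shrink $E_i$, pick $t\in E_i$ and let $C'$ consist of $C$ and the elements of
$t$. Every tuple of $E_i$ shares a $C$-free element with $t$, so it has at most
$j-1$ $C'$-free elements. Let $B'$ be a $C$-copy of the sum of all the other current
summands that avoids $C'\setminus C$. By~\eqref{enlarge},
$Q(B'\oplus_{C'}E)=Q(B'\oplus_CE)$ for all $E$. The induction hypothesis therefore
lets us replace $E_i$ by a subset of at most $w(c+r,j-1)$ tuples.

When all the $E_i$ have been shrunk, discard each one that is a $C$-copy of an
earlier one. This does not change the value of $Q$, and the number of sets that
remain is bounded in terms of $c$ and $j$. Let $D'$ be the union of $D_0$ and these
sets. The current sum maps to $B\oplus_CD'$, so $Q(B\oplus_CD')=1$.
\end{proof}

\subsection{Components and Inclusion--Exclusion}

Call a $C$-query $P$ \emph{additive} (over $C$) if $P(\emptyset)=0$ and
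$P(D\oplus_CD')=P(D)\lor P(D')$ for all $D,D'$. Each half of a link is false, so
\emph{every $C$-inversion of an additive $C$-query is coherent}. We now express any
bounded query in terms of additive ones.

Let $Q$ be a $w$-bounded $C$-query. The \emph{type} $\tau_C(D)$ of a database $D$ is
the query $E\mapsto Q(D\oplus_CE)$. It is again a $w$-bounded $C$-query, so there
are finitely many types. The operation $\tau(D)\sqcup\tau(D')=\tau(D\oplus D')$ is
well defined, associative, commutative and idempotent. It is therefore the join of
a partial order $\preceq$ on types, with least element $\tau(\emptyset)$. If
$D\to D'$ then $\tau(D)\preceq\tau(D')$.

For a type $x$ let $g(x)=1-x(\emptyset)$, so that $\overline Q(D)=g(\tau(D))$. The
function $g$ is non-increasing in $\preceq$. Write $[\,\cdot\,]$ for the truth value
of a statement. In a suitable ordering of the types, the matrix with entries
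$[x\preceq u]$ is triangular with unit diagonal. Hence there are unique integers
$\mu_u$ such that
\begin{equation}
\label{mobius}
g(x)=\sum_u\mu_u\,[x\preceq u]\qquad\text{for all types $x$.}
\end{equation}

\begin{definition}
For a type $u$, let $P_u(D)=[\tau_C(D)\not\preceq u]$. We call $P_u$ a
\emph{$C$-component} of $Q$ if $\mu_u\ne0$. We call it a \emph{$C$-clause} of $Q$ if
$u$ is maximal among the types with $g(u)=1$.
\end{definition}

Every clause $P_u$ is a component: $g$, and hence $\mu$, vanishes strictly above
$u$, so $\mu_u=1$.

\begin{proposition}
\label{components}
Let $Q$ be a $w$-bounded $C$-query.
\begin{enumerate}
\item[(a)] Each $P_u$ is an additive $w$-bounded $C$-query.
\item[(b)] $\overline Q=\sum_u\mu_u\overline{P_u}$. Also, $\overline Q$ is the OR of
$\overline{P_u}$ over the clauses $P_u$.
\item[(c)] If $P_u$ is a clause and $\tau(B)=u$, then $P_u(X)=Q(B\oplus X)$ for all
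$X$.
\item[(d)] If $P_u$ is a component, then $\overline{P_u}$ is a finite real linear
combination of functions $X\mapsto\overline Q(B\oplus X)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a): $P_u$ is a $C$-query because $\tau$ respects $\to$. It is additive because
$\tau(\emptyset)\preceq u$ and $[x\sqcup y\preceq u]=[x\preceq u][y\preceq u]$. For
boundedness, let $u=\tau(B)$ and $P_u(D)=1$. Then $\tau(B\oplus D)\ne\tau(B)$, so some
$E$ has $Q(B\oplus D\oplus E)=1$ and $Q(B\oplus E)=0$. Since $Q$ is $w$-bounded,
$Q(B\oplus D'\oplus E)=1$ for some $D'\subseteq D$ with $|D'|\le w$. Hence
$P_u(D')=1$.

(b): The first statement is~\eqref{mobius}. The second holds because $g$ is
non-increasing.

(c): By the maximality of $u$, we have $g(u\sqcup\tau(X))=1$ exactly when
$u\sqcup\tau(X)=u$.

(d): Since the matrix $[x\preceq v]$ is invertible, there are reals $\lambda_x$ with
$\sum_x\lambda_x[x\preceq v]=[v=u]/\mu_u$ for all $v$. By~\eqref{mobius},
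\[
\sum_x\lambda_x\,g(x\sqcup y)
=\sum_v\mu_v[y\preceq v]\sum_x\lambda_x[x\preceq v]=[y\preceq u].
\]
Put $y=\tau(X)$ and choose one database of each type $x$.
\end{proof}

\begin{definition}
Let $Q$ be a $C_0$-query. If $Q$ is bounded, a \emph{descendant} of $Q$ is a pair
$(Q_\ell,C_\ell)$, where $\ell\ge1$, the sets
$C_0\subseteq C_1\subseteq\dots\subseteq C_\ell$ are finite, $Q_0=Q$, and each $Q_i$
is a $C_i$-component of $Q_{i-1}$. It is a \emph{clausal} descendant if each $Q_i$ is
a $C_i$-clause of $Q_{i-1}$. We say that $Q$ is
\begin{itemize}
\item \emph{liftable} if it is bounded and, for every descendant $(P,C)$, the query
$P$ has no $C$-inversion;
\item \emph{clause-liftable} if it is bounded and this holds for every clausal
descendant;
\item \emph{inversion-free} if it has no $C$-inversion for any finite
$C\supseteq C_0$.
\end{itemize}
\end{definition}

These are the easy sides of statements (1), (2) and (3), in that order.

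\begin{corollary}
\label{transfer}
If a $C_0$-query $Q$ is not liftable, then there are a finite $C\supseteq C_0$, a
$C$-query $P$ with a coherent $C$-inversion, databases $B_1,\dots,B_q$ and reals
$\lambda_1,\dots,\lambda_q$ such that
\[
\overline P(X)=\sum_{i=1}^q\lambda_i\,\overline Q(B_i\oplus_CX)
\qquad\text{for all $X$.}
\]
If $Q$ is not clause-liftable, this holds with $q=1$ and $\lambda_1=1$.
\end{corollary}

\begin{proof}
If $Q$ is not bounded, use Lemma~\ref{unbounded} and take $P=Q$ and $B_1=\emptyset$.
Otherwise let $(P,C)$ be a descendant with a $C$-inversion, which is coherent because
$P$ is additive. Apply Proposition~\ref{components}(d) at each step from $P$ back to
$Q$, or part (c) in the clausal case. By~\eqref{enlarge}, each of the resulting
nested sums can be written as $B_i\oplus_CX$ with $B_i$ independent of $X$.
\end{proof}

\section{Lower Bounds for Query Lineages}
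\label{lower}

We use the existence of bipartite expanders (see~\cite{HLW06}) in the following
form. There are constants $\Delta$ and $\varepsilon>0$ such that, for all large $n$,
there is a $\Delta$-regular bipartite graph $G_n$ with $n$ vertices on each side in
which every split of the vertices into two parts of size at least $2n/3$ cuts at
least $\varepsilon n$ edges.

\begin{lemma}
\label{embed}
Let $P$ be a $C$-query with a $C$-inversion. There is a $\beta>0$ such that, for all
large $n$, there are a database $D_n$ with $O(n)$ tuples and a set $\bZ$ of $2n$ of
its tuples with the following properties.
\begin{enumerate}
\item[(a)] For every $\bZ$-balanced partition of $D_n$, some restriction of
$\lnot\Phi^{D_n}_P$ is $\DISJ_m$, where $m\ge\beta n$ and the partition separates all
$m$ pairs.
\item[(b)] If the inversion is coherent, then for every nonempty family of fewer than
$e^{\beta n/4}$ $\bZ$-balanced partitions of $D_n$, some restriction of
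$\lnot\Phi^{D_n}_P$ is $\DISJ_m$, where $\beta n\le m\le n$ and every partition in
the family separates at least $\beta n$ pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_0,\dots,t_k$ be the inversion and let $I_i$ be the context of the link
between $t_{i-1}$ and $t_i$. If the inversion is coherent, choose contexts that
witness this. Let $\Gamma=\{t_0,\dots,t_k\}\cup I_1\cup\dots\cup I_k$ and
$\beta=\varepsilon/(4\Delta^3k)$.

For an edge $f$ of $G_n$ with left end $u$ and right end $v$, define a renaming
$\pi_f$ that fixes $C$ and sends each free element $a$ of $\Gamma$ to a new element:
\[
\pi_f(a)=
\begin{cases}
(a,u)&\text{if $a$ occurs in $t_0$,}\\
(a,v)&\text{if $a$ occurs in $t_k$,}\\
(a,f)&\text{otherwise.}
\end{cases}
\]
This is well defined because $t_0$ and $t_k$ share no free element, and
$\pi_f(\Gamma)$ is a copy of $\Gamma$. Let $D_n=\bigcup_f\pi_f(\Gamma)$. The tuple
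$\pi_f(t_0)$ depends only on $u$, and $\pi_f(t_k)$ depends only on $v$. These $2n$
distinct tuples, one for each vertex, form $\bZ$.

\emph{The restrictions.}
Take a matching $M$ of $G_n$ and an index $i(f)\in\{1,\dots,k\}$ for each $f\in M$.
For $f\in M$, set the tuples of $\pi_f(I_{i(f)})$ to $1$ and leave
$x_f=\pi_f(t_{i(f)-1})$ and $y_f=\pi_f(t_{i(f)})$ unset. Set all other tuples to $0$.
The copies $\pi_f(\Gamma)$ for $f\in M$ share no free element, so the $x_f$ and $y_f$
are distinct and none of them has been set to $1$.

If $x_f=y_f=1$ for some $f$, the selected database contains a copy of
$I_{i(f)}\cup\{t_{i(f)-1},t_{i(f)}\}$ and $P$ is true. Otherwise the selected
database is contained in a sum of halves, with one half of link $i(f)$ for each
$f\in M$. In that case $P$ is false, provided that all the indices $i(f)$ are equal
or the inversion is coherent. Under either condition the restriction of
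$\lnot\Phi_P^{D_n}$ is $\DISJ_{|M|}$.

\emph{Separating the pairs.}
Fix a $\bZ$-balanced partition. It splits the vertices of $G_n$ and cuts at least
$\varepsilon n$ edges. Among these we can greedily choose a matching $M^*$ of size at
least $\varepsilon n/(2\Delta)$. For $f\in M^*$, the tuples $\pi_f(t_0)$ and
$\pi_f(t_k)$ are on different sides. So there is an index $i=i^*(f)$ such that
$\pi_f(t_{i-1})$ and $\pi_f(t_i)$ are on different sides. For (a), let $M$ consist of
the edges of $M^*$ with the most frequent value of $i^*$, and let $i(f)=i^*(f)$.

For (b), let each vertex independently choose a uniformly random incident edge, and
let $M$ be the set of edges chosen by both ends. This is a matching. Choose the
indices $i(f)$ uniformly and independently. For a fixed partition, the events
``$f\in M$ and $i(f)=i^*(f)$'' for $f\in M^*$ are independent, because $M^*$ is a
matching, and each has probability $1/(\Delta^2k)$. The expected number that occur is
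at least $2\beta n$. Hence the partition separates fewer than $\beta n$ pairs with
probability at most $e^{-\beta n/4}$. A union bound over the family completes the
proof.
\end{proof}

\begin{theorem}
\label{mainlower}
Let $Q$ be a homomorphism-closed query. In each case below, for all large $N$ there
is a database $D$ with at most $N$ tuples for which the stated bound holds.
\begin{enumerate}
\item[(1)] If $Q$ is not liftable, every d-DNNF and every lifted formula for
$\Phi^D_Q$ or for $\lnot\Phi^D_Q$ has size $2^{\Omega(N)}$.
\item[(2)] If $Q$ is not clause-liftable, every DNNF for $\lnot\Phi^D_Q$ has size
$2^{\Omega(N)}$.
\item[(3)] If $Q$ is not inversion-free, every structured d-DNNF for $\Phi^D_Q$ and
every structured DNNF for $\lnot\Phi^D_Q$ has size $2^{\Omega(N)}$. In particular,
this holds for SDDs.
\end{enumerate}
If $Q$ is not equivalent to a UCQ, all three cases apply.
\end{theorem}

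\begin{proof}
It is enough to give, for all large $n$, a database with $O(n)$ tuples and a bound of
$2^{\Omega(n)}$.

(1): Take $P$, $C$, $B_i$ and $\lambda_i$ from Corollary~\ref{transfer}, and take
$D_n$ and $\bZ$ from Lemma~\ref{embed} applied to $P$. Replace each $B_i$ by a
$C$-copy that shares no free element with $D_n$, and let
$D=D_n\cup B_1\cup\dots\cup B_q$. Then
\begin{equation}
\label{combination}
\overline P(X)=\sum_{i=1}^q\lambda_i\,\overline Q(B_i\cup X)
\qquad\text{for all $X\subseteq D_n$.}
\end{equation}

Suppose that $\Phi^D_Q$ or its negation has a d-DNNF or a lifted formula of size $s$.
The constant $1$ is a rectangle for every partition. So by Lemma~\ref{rect},
$1-\Phi^D_Q$ is a sum of $s'\le\poly(s,n)$ $\bZ$-balanced rectangles with signs
$\pm1$. Substituting $1$ for the tuples of $B_i$ and $0$ for the tuples outside
$D_n\cup B_i$ gives the function $X\mapsto\overline Q(B_i\cup X)$. Each rectangle
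becomes a rectangle on the variables $D_n$ with the induced partition, which is still
$\bZ$-balanced. By~\eqref{combination}, $\lnot\Phi^{D_n}_P$ is therefore a linear
combination of $qs'$ $\bZ$-balanced rectangles, with coefficients of absolute value
at most $\max_i|\lambda_i|$.

The numbers $q$ and $\lambda_i$ do not depend on $n$. If $qs'\ge e^{\beta n/4}$, we
are done. Otherwise apply the restriction from Lemma~\ref{embed}(b). It gives a
linear combination for $\DISJ_m$ with $m\ge\beta n$, in which every rectangle
separates at least $\beta m$ pairs. Theorem~\ref{disj}(b) now gives
$s'=2^{\Omega(n)}$, and hence $s=2^{\Omega(n)}$.

(2): Use the same construction with $q=1$ and $\lambda_1=1$. By
Lemma~\ref{rect}(a), a DNNF of size $s$ for $\lnot\Phi^D_Q$ expresses
$\lnot\Phi^{D_n}_P$ as an OR of $\poly(s,n)$ $\bZ$-balanced rectangles. Either there
are at least $e^{\beta n/4}$ of them, or Lemma~\ref{embed}(b) and
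Theorem~\ref{disj}(a) show that there are $2^{\Omega(n)}$.

(3): Apply Lemma~\ref{embed} to $Q$ itself and let $D=D_n$. By Lemma~\ref{rect}(b),
a circuit of size $s$ of either kind expresses $\lnot\Phi^D_Q$ as a signed sum, or as
an OR, of $\poly(s,n)$ rectangles with one common $\bZ$-balanced partition. Apply
Lemma~\ref{embed}(a) to this partition and then Theorem~\ref{disj}.

The last statement follows from the definitions and Lemma~\ref{unbounded}.
\end{proof}

\section{Compiling the Remaining Queries}
\label{upper}

In the absence of inversions, Lemma~\ref{split} splits a database into classes, and
Lemma~\ref{common} gives each class an element that can be made a constant. After at
most $r$ rounds every tuple is ground.

\begin{theorem}
\label{mainupper}
Let $Q$ be a homomorphism-closed query and let $D$ be a database with $N\ge1$ tuples.
\begin{enumerate}
\item[(1)] If $Q$ is liftable, then $\Phi^D_Q$ has a lifted formula of size $O(N)$,
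which can be constructed from $D$ in polynomial time.
\item[(2)] If $Q$ is clause-liftable, then $\lnot\Phi^D_Q$ has an OR-FBDD of size
$O(N)$.
\item[(3)] If $Q$ is inversion-free, then $\Phi^D_Q$ has an OBDD of width $O(1)$, and
hence of size $O(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q$ be a $C_0$-query. In each case $Q$ is $w$-bounded for some $w$; in case (3)
this follows from Lemma~\ref{unbounded}. All descendants of $Q$ are then $w$-bounded.
Let $\kappa$ bound the number of $w$-bounded $C$-queries for any $C$ with
$|C|\le|C_0|+r$. Then $\kappa$ bounds the size of every set of types used below, and
solving the triangular system~\eqref{mobius} shows that $|\mu_u|\le2^\kappa$.

Say that a pair $(E,C)$ has \emph{level $j$}, for $0\le j\le r$, if $E$ is a nonempty
database, $C\supseteq C_0$, $|C|\le|C_0|+r-j$, and each tuple of $E$ has at most $j$
$C$-free elements. The pair $(D,C_0)$ has level $r$. Suppose that $(E,C)$ has level
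$j$ and that $K$ is a $C$-class, meeting $E$, of a query with no $C$-inversion. Put
$C_K=C\cup\{a_K\}$, with $a_K$ from Lemma~\ref{common}. Then $(E\cap K,C_K)$ has level
$j-1$. At level $0$ no class meets $E$.

(1): We show by induction on $j$ that if $(P,C)$ is a descendant and $(E,C)$ has level
$j$, then $\lnot\Phi^E_P$ has a lifted formula of size $O(|E|)$. Let $E_0$ be the set
of ground tuples of $E$. By~\eqref{classes} and additivity, for all $X\subseteq E$,
\begin{equation}
\label{product}
\overline P(X)=\prod_{t\in E_0}\overline P(X\cap\{t\})\cdot\prod_K\overline P(X\cap K),
\end{equation}
where $K$ ranges over the $C$-classes of $P$ that meet $E$. The factors depend on
disjoint sets of variables. Each factor in the first product is a negative literal or
the constant $1$. Expand each factor in the second product into the $C_K$-components
of $P$ by Proposition~\ref{components}(b), repeating the term for $P_u$ exactly
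$|\mu_u|$ times with the sign of $\mu_u$. The induction hypothesis applies to each of
these at most $\kappa2^\kappa$ terms. The sets $E\cap K$ are disjoint, so the size per
tuple grows by a constant factor at each level. One further expansion, of $Q$ into its
$C_0$-components, gives the formula for $\Phi^D_Q$.

Up to renaming of constants, only finitely many descendants occur in this
construction. For each of them, whether two tuples lie in the same class depends only
on their relation symbols and on the equalities among their elements and the
constants. The positions of $a_K$ in a tuple can be tabulated in the same way. With
this finite table, which depends only on $Q$, the construction takes polynomial time.

(2): Repeat the construction with clausal descendants, using the OR over clauses from
Proposition~\ref{components}(b) in place of the signed sum. The result is a DNNF for
$\lnot\Phi^D_Q$ of size $O(N)$ that is a tree. To turn it into an OR-FBDD, keep the
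$\lor$ gates, and at each $\land$ gate identify the $1$-sink of the first diagram with
the root of the second.

(3): All types and classes now refer to $Q$. We show by induction on $j$ that if
$(E,C)$ has level $j$, then a deterministic branching program of width at most
$\kappa^{j+1}$ reads the indicator vector of $X\subseteq E$ once, in a fixed order,
and outputs $\tau_C(X)$. By~\eqref{classes},
\[
\tau_C(X)=\bigsqcup_{t\in E_0}\tau_C(X\cap\{t\})\ \sqcup\ \bigsqcup_K\tau_C(X\cap K).
\]
The program computes these terms one after another and stores the join of those found
so far. A term of the first kind is read from one variable. For a class $K$, it runs
the program for $(E\cap K,C_K)$ to obtain $\tau_{C_K}(X\cap K)$, which determines
$\tau_C(X\cap K)$ by~\eqref{enlarge}. Storing the join multiplies the width by at most
$\kappa$. At level $r$, the output $\tau_{C_0}(X)$ determines $Q(X)$.
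\end{proof}

Theorems~\ref{mainlower} and~\ref{mainupper} together prove statements (1)--(3) of the
introduction. They also show that the three classes do not depend on the choice of
$C_0$.

\begin{corollary}
If the lineages of a homomorphism-closed query have d-DNNFs of size $2^{o(N)}$, then
the query is equivalent to a UCQ and its probability on tuple-independent databases can
be computed in polynomial time.
\end{corollary}

We can now compare our definitions with the syntactic ones. A UCQ is inversion-free in
our sense exactly when it is in the sense of~\cite{JS13}, since both conditions
characterize linear OBDD size. A successful run of the algorithm of~\cite{DS12} traces
out a lifted formula of polynomial size, so every UCQ that it solves is liftable. Every
other UCQ is $\sharpP$-hard~\cite{DS12}, and so is not liftable unless $\FP=\sharpP$.
Only this last identification uses a complexity assumption.

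\section{Discussion}

We have shown that one obstruction, the inversion, accounts for three gaps between
linear and strongly exponential size. The corresponding classes are distinct:
\[
\text{inversion-free}\ \subsetneq\ \text{liftable}\ \subsetneq\
\text{clause-liftable}\ \subsetneq\ \text{UCQ}.
\]
The first inclusion holds because OBDDs translate into d-DNNFs, and the second because
clauses are components. The query $q_V=h_1\lor\exists x\exists y\,R(x)T(y)$ has
polynomial-size FBDDs~\cite{JS13} and needs large SDDs~\cite{BL15}, so it is liftable
but not inversion-free. Each $h_k$ is additive, so it is its own only
$\emptyset$-clause, and its inversion shows that it is not clause-liftable. The
conjunction $h_{k0}\land\dots\land h_{kk}$ has $h_k$ as a component with coefficient
$\pm1$, so it is not liftable. Its negated lineage is an OR of $k+1$ linear-size OBDDs,
so it is clause-liftable. In particular, for every fixed $k\ge1$, both $h_k$ and this
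conjunction unconditionally need d-DNNFs of size $2^{\Omega(N)}$, although all their
conjunctive queries are hierarchical.

Statement (1) is an exact dichotomy for lifted formulas. For d-DNNFs it is a lower
bound only, and we do not determine which liftable queries have small d-DNNFs. Our
arguments also rely on closure under homomorphisms, so they do not cover the queries
with inequalities considered in~\cite{BS17}.

For an inversion of length $k$, the constant in the exponent of our d-DNNF bound is
exponentially small in $k$. Can it be made inverse polynomial? Finally,
Theorem~\ref{disj}(b) permits subtraction but needs a bound on the coefficients, and
circuits that share negated gates can produce very large coefficients. Does every query
that is not liftable require exponential size for deterministic decomposable circuits
with arbitrary negations?

\appendix
\section{Proof of Lemma~\ref{rect}}

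Define the \emph{weight} of a set of variables as the fraction of $\bZ$ that it
contains. The weight of a gate or of a vtree node is the weight of the set of variables
below it. A single variable has weight at most $1/3$. We may assume that $f$ is
satisfiable.

(a): At polynomial cost, and preserving determinism, we can make the circuit
smooth~\cite{DM02}: it has no constants, its output mentions every variable, and the
two inputs of each $\lor$ gate mention the same variables. A \emph{certificate} is a
tree obtained by starting at the output and keeping both inputs of each $\land$ gate
and one input of each $\lor$ gate. It contains one literal for each variable, and so
specifies one satisfying assignment. Every satisfying assignment has a certificate, and
in a d-DNNF it has exactly one.

Walk down a certificate from the output, taking the heavier input at each $\land$ gate,
with ties broken in a fixed way. Stop at the first gate $v$ of weight at most $2/3$.
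The weight drops only at $\land$ gates, and by at most half, so $v$ has weight more
than $1/3$. Let $F_v$ be the set of assignments of the certificates whose walk stops at
$v$. If we replace the subtree below $v$ in one such certificate by the subtree below
$v$ in another, we get a certificate whose walk again stops at $v$. Hence $F_v$ is a
rectangle with the variables below $v$ on one side, and it is $\bZ$-balanced. The sets
$F_v$ cover $f^{-1}(1)$, and in a d-DNNF they are disjoint.

(b): We use the following result of~\cite{PD10,BCMS16}, as stated
in~\cite[Theorem~1]{BS17}. If $f$ has a structured DNNF of size $s$, then for each node
$v$ of its vtree, $f$ is the OR of at most $s$ rectangles whose partition has the
variables below $v$ on one side. If the circuit is deterministic, the rectangles are
disjoint. Walking down the vtree towards the heavier child reaches a node $v$ of weight
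between $1/3$ and $2/3$.

(c): Expand the formula from the root, stopping at gates of weight at most $2/3$. At a
sum, expand every child. At a product, expand the heavier child and keep the other,
which has weight at most $1/2$, as a factor. Since the formula is a tree, this writes
$f$ as a signed sum with one term for each gate at which we stop. Each term is a product
of Boolean functions on disjoint sets of variables, and each set has weight at most
$2/3$. Treat each variable that is missing from a term as a further singleton set. If
one of the sets has weight at least $1/3$, let $\bA$ be that set. Otherwise add sets to
$\bA$ until its weight first reaches $1/3$, at which point it is below $2/3$. In both
cases the term is a $\bZ$-balanced rectangle with $\bA$ as one side. \qed

\end{document}
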